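# Vertex-Disjoint Packing of Two Steiner Trees: Irrelevant Vertices and a $2^{\mathrm{poly}(k)}$ Algorithm for $k$ Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Suppose that two terminal sets of an undirected $n$-vertex graph, with $k$ terminals in all, must be connected by two vertex-disjoint trees (2VPST). On general graphs, the best known fixed-parameter algorithm for this problem is doubly exponential in $k$. It deletes irrelevant vertices until the treewidth is small, and for an unrestricted number of terminal sets this process can stop at exponential treewidth. This work shows that the obstacle disappears for two terminal sets. If an instance has a unique solution and that solution uses every vertex, its treewidth is $O(k^4)$. Every graph whose treewidth exceeds a fixed polynomial in $k$ has an irrelevant vertex. As a consequence, feasibility can be decided, and the weight of the unconnected terminals minimized, in deterministic time $2^{k^{O(1)}}n^{O(1)}$. The polynomial in the exponent has high degree, and wire length is not minimized.*

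**Keywords:** Steiner trees, Routing, Treewidth, Irrelevant vertices, Parameterized algorithms.

## 1 Introduction

In the Vertex-disjoint Packing of Steiner Trees problem (VPST), one receives a graph $G=(V,E)$ and $K$ disjoint terminal sets, or *nets*. Each net must be connected by a tree, and no two trees may share a vertex. This is a standard model of routing in circuit layout (Korte et al. [17]). When every net has two terminals, it is the disjoint paths problem.

Uchoa and Poggi de Aragão [24] singled out the case $K=2$, the 2VPST, which describes the routing of power and ground. It is NP-complete, even if one net has just two terminals [15]. They studied its polyhedron and minimized the weight of the unconnected terminals by branch-and-cut, solving grid instances with thousands of terminals. Their results suggest a question: are two large nets structurally simpler than many small nets with the same total number $k$ of terminals?

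We show that they are, by an exponential margin. The following results hold for two nets on arbitrary undirected graphs with $n$ vertices.

- If an instance has exactly one solution and this solution uses every vertex, the treewidth is $O(k^4)$ (Theorem 1).
- If the treewidth exceeds a fixed polynomial in $k$, some vertex can be deleted without changing the feasibility of any two nets formed from the terminals (Theorem 5).
- The 2VPST and the optimization version of [24] can be solved in deterministic time $2^{k^{O(1)}}n^{O(1)}$ (Theorem 6 and Corollary 1).

The first two statements are false for an unrestricted number of nets. Adler and Krause [3] constructed planar instances with $K$ two-terminal nets and treewidth $2^K-1$, whose unique solution uses every vertex.

The closest previous work comes from graph minors theory. Robertson and Seymour [20, 21, 22] proved that the VPST is fixed-parameter tractable in $k$, and we follow their overall scheme. Cavallaro et al. [9] lowered the treewidth threshold to $2^{k^{O(1)}}$ and the running time to $2^{2^{k^{O(1)}}}n^2$. As far as we know, these were also the best bounds in terms of $k$ for two nets on general graphs.

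On planar graphs, Bentert et al. [6] solve the 2VPST in randomized time $2^kn^{O(1)}$, and we do not improve their bound. Polynomial irrelevant-vertex thresholds are also known for a single cycle through given terminals of a planar graph (Gahlawat et al. [12]); Bentert et al. [5] extend the underlying rerouting beyond planarity. That rerouting is local. Ours moves many pieces between the two trees at once, using the shortest-cycle exchange idea from matroid partitioning [11].

## 2 Formulation

A vertex-set is *connected* if it induces a connected subgraph. We fix a set $N\subseteq V$ of $k\ge 2$ terminals.

**Definition 1** *A* pattern *is a pair $(N_1,N_2)$ of disjoint nonempty subsets of $N$. A* solution *is a pair of vertex-disjoint trees containing $N_1$ and $N_2$, respectively. The pattern is* feasible *if it has a solution. A vertex $v\notin N$ is* irrelevant *if every pattern feasible in $G$ is feasible in $G-v$.*

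To exhibit a solution, it suffices to give two disjoint connected sets $T_1\supseteq N_1$ and $T_2\supseteq N_2$.

**Definition 2** *An instance $(G,N_1,N_2)$ is* vital *if it has exactly one solution and this solution contains every vertex of $G$.*

A *model* of a graph $J$ in $G$ is a family of disjoint nonempty connected sets, one for each vertex of $J$, such that adjacent vertices receive adjacent sets. A *bramble* is a family of nonempty connected sets, any two of which intersect or are adjacent. Its *order* is the least size of a set meeting all its members. Treewidth is denoted by $\mathrm{tw}$. We use three known results.

- **(R1)** The maximum order of a bramble in $G$ is $\mathrm{tw}(G)+1$ (Seymour and Thomas [23]).
- **(R2)** If the vertices of a graph with maximum degree at most $\delta\ge1$ are partitioned into groups of size at least $2\delta$, some independent set has one vertex in each group (Haxell [14]).
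- **(R3)** Divide a plane graph into *layers* by repeatedly removing all vertices on the outer face. If there are at most $j\ge1$ layers, the treewidth is at most $3j-1$ (Bodlaender [8]).

The grid and flat wall theorems are needed only in Sec. 4.3, where they are stated.

## 3 Structural Investigations

**Theorem 1** *A vital instance with at most $k$ terminals has treewidth $O(k^4)$.*

The treewidth can be linear in $k$. For example, take an $\ell\times\ell$ grid and put the vertices of the first column alternately in $N_1$ and $N_2$. Add one terminal to $N_1$, adjacent to the last vertex of every odd row, and one to $N_2$, adjacent to the last vertex of every even row. Column by column, each row is forced into the tree of its first vertex. So the instance is vital and has treewidth at least $\ell=k-2$.

In the rest of this section, $(F_1,F_2)$ is the solution of a vital instance. By uniqueness, both trees are induced subgraphs and all their leaves are terminals. Edges between the two trees are called *rungs*.

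Let $\Sigma_0$ consist of the terminals and the vertices of degree at least three in their tree. Then $|\Sigma_0|\le 2k$. The components of $(F_1\cup F_2)-\Sigma_0$ are called *bare paths*. They correspond to edges of a forest on $\Sigma_0$, so there are at most $2k$ of them.

### 3.1 Ears and Exchanges

**Definition 3** *An* ear *consists of a nonempty subpath $I$ of a bare path, its* body*, and two distinct vertices $a,b$ of the other tree, its* feet*, each adjacent to $I$. The ear* covers *the vertices of the path from $a$ to $b$ in that other tree.*

**Lemma 1** *There is no nonempty family of ears such that (i) the bodies are disjoint, (ii) no foot belongs to a body, and (iii) every body has a vertex covered by an ear of the family.*

*Proof:* Suppose there is such a family. Draw an arc from one ear to another if the first covers a vertex in the body of the second. By (iii) there is a directed cycle. Take a shortest one and discard all other ears. This cycle has no chord. So the path covered by each ear meets exactly one body, and each body is met by exactly one such path.

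Move every body to the other tree. We check that both resulting vertex-sets are connected. Let $J$ be a body removed from $F_1$, and let $x,y$ be its two neighbors in $F_1$. Let the ear covering it have body $I$ and feet $a,b$.

All vertices of $J$ have degree two in $F_1$, and $a,b\notin J$. So the covered path has the form $a,\ldots,x,J,y,\ldots,b$, and it meets no other body. Therefore $x$ and $y$ remain connected, through $a$, $I$ and $b$. This repairs every break in $F_1$, and each added body is attached by its feet. The same holds for $F_2$. No terminal was moved, so we have a second solution, a contradiction. ■

Let $P\subseteq F_1$ and $Q\subseteq F_2$ be bare paths, with their vertices numbered consecutively. View the rung from vertex $i$ of $P$ to vertex $j$ of $Q$ as the point $(i,j)$. A set of such rungs is *monotone* if the products $(i-i')(j-j')$, over all pairs in the set, are all nonnegative or all nonpositive. A monotone set has the following property.

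**(M)** If three of its rungs have distinct ends on one path, the other end of the middle rung lies between the other ends of the two outer rungs, equality being allowed.

The next lemma is close to the description of vital two-path linkages by Mayhew et al. [18]. We give a direct proof.

**Lemma 2** *There is a point $z\in V(P)\times V(Q)$ such that the rungs in each of the four open quadrants around $z$ form a monotone set.*

*Proof:* For $\sigma\in\{-1,1\}^2$, quadrant $\sigma$ at $z=(x,y)$ consists of the points with $\sigma_1(i-x)>0$ and $\sigma_2(j-y)>0$. Call it *bad* if it contains two rungs with $\sigma_1\sigma_2(i-i')(j-j')<0$. A quadrant that is not bad is monotone. Suppose every $z$ has a bad quadrant $\sigma(z)$.

A bad quadrant is nonempty, so $z+\sigma(z)$ lies in the rectangle $[1,|P|]\times[1,|Q|]$. Divide each unit square into two triangles and extend the map $z\mapsto z+\sigma(z)$ linearly. By Brouwer's theorem it has a fixed point. So the three labels of some triangle have $0$ in their convex hull, and two of them must be opposite.

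After reversing $P$ or $Q$ if necessary, we have $\sigma(z')=(-1,-1)$ and $\sigma(z)=(1,1)$, with $\|z-z'\|_\infty\le1$. Every rung in the first quadrant precedes every rung in the second, strictly in both coordinates. Hence there are rungs
$$(i_1,j_2),\quad(i_2,j_1),\quad(i_3,j_4),\quad(i_4,j_3),$$
with $i_1<i_2<i_3<i_4$ and $j_1<j_2<j_3<j_4$. Take the ear with body $P[i_2,i_3]$ and feet $j_1,j_4$, and the ear with body $Q[j_2,j_3]$ and feet $i_1,i_4$. These two ears contradict Lemma 1. ■

### 3.2 From Two Paths to Two Trees: Ladders and Turns

Apply Lemma 2 to each of the at most $k^2$ pairs $(P,Q)$. The resulting monotone sets are called *ladders*. Each bare path takes part in at most $\lambda=8k$ ladders. Let $\Sigma$ consist of $\Sigma_0$ and the two vertices defining each chosen point $z$.

The components of $(F_1\cup F_2)-\Sigma$ are called *segments*. Both $|\Sigma|$ and the number $m$ of segments are at most $2k^2+2k$. All rungs between two given segments belong to a single ladder.

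We first reduce the degrees. Whenever a vertex $u$ has at least three rungs in a ladder, mark all of them except the first and the last. The subpath between the other ends of those two rungs is a *span* of $u$. Neither of the two rungs is marked from its other end, since (M) would then force all rungs of $u$ in that ladder to have the same end. Let $G'$ be $G$ without the marked rungs, and let $H=G'-\Sigma$. Each vertex of $H$ has at most $d=2\lambda$ rungs.

Given a tree decomposition of $G'$, add each vertex $u$ to every bag that originally meets a span of $u$. Spans are connected and adjacent to $u$ in $G'$, so this gives a tree decomposition of $G$. By monotonicity, two spans from the same ladder share at most an end. A vertex therefore lies in at most two spans per ladder, and
$$\mathrm{tw}(G)+1\le(2\lambda+1)\,(\mathrm{tw}(H)+|\Sigma|+1).\tag{1}$$
From now on, only rungs of $H$ are considered.

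**Definition 4** *For each segment, list its rungs in the order of their ends along it, breaking ties arbitrarily. Suppose two consecutive rungs have their other ends in different segments. They define an ear, called a* turn*. Its feet are those other ends, and its body is the subpath of the segment between the two rungs, ends included.*

A vertex lies in the body of at most $d+1$ turns and is a foot of at most $2d$. An inner vertex of a body has no rung and belongs to no other turn. So a turn shares vertices with at most $16d$ turns, itself included.

Give each segment a left and a right end. A turn with a foot $a$ in segment $S$ has its other foot outside $S$. Within $S$, it covers either the vertices from $a$ to the left end or those from $a$ to the right end. Accordingly, we call it a *left turn* or a *right turn of $S$*.

**Definition 5** *Let $c=64d$, and let $L\subseteq V(H)$ be a set of* live *vertices. The other vertices of $H$ are* dead*. A turn is* live *if its body is contained in $L$. A vertex of a segment $S$ is* protected *if it is covered by at least $c$ live left turns of $S$, or by at least $c$ live right turns of $S$.*

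**Lemma 3** *If $L\neq\emptyset$, some vertex of $L$ is unprotected.*

*Proof:* Suppose not. For each segment $S$ with a vertex protected by left turns, take the rightmost such vertex and form a group of $c$ live left turns of $S$ covering it. Each member of this group covers all vertices of $S$ protected by left turns. Form groups of right turns symmetrically. There is at least one group.

A turn occurs in at most two groups, one for each foot. On the disjoint union of the groups, join two members when the turns share a vertex. The maximum degree is at most $32d$. By (R2), we can choose one turn from each group so that the chosen turns are vertex-disjoint. Their bodies lie in $L$, and together they cover $L$. This contradicts Lemma 1. ■

**Lemma 4** $\mathrm{tw}(H)=O(k^3)$.

*Proof:* The unprotected vertices of a segment form a subpath, and they remain unprotected when $L$ shrinks. Starting from $L=V(H)$, we kill one vertex at a time. We maintain that the dead vertices of each segment $S$ form a possibly empty subpath $D_S$ of unprotected vertices.

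This is always possible. Lemma 3 gives a live unprotected vertex $x$, say in $S$. If $D_S$ is empty, kill $x$. Otherwise kill the vertex of $S$ next to $D_S$ in the direction of $x$.

After $t$ steps, let $X_t$ consist of:

(a) the ends of every nonempty $D_S$;

(b) the ends of the body of every live turn that has a dead foot;

(c) for every segment $S$ and every ladder with a rung at $D_S$, the first and the last vertex of the opposite bare path joined to $D_S$ by a rung of that ladder.

A live left turn of $S$ with a foot in $D_S$ covers the leftmost vertex of $D_S$, which is unprotected. So there are fewer than $c$ such turns, and the same holds for right turns. Hence
$$|X_t|\le w:=m(2+4c+2\lambda)=O(k^3).$$

Removing $X_t$ divides the segments into *pieces*. By (a), each piece is entirely live or entirely dead. We assert that *if a live piece $I$ has a rung to $D_S$, all its rungs go to $D_S$.*

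Otherwise there are two consecutive rungs $ua$ and $u'b$, with $u,u'\in I$, $a\in D_S$ and $b\notin D_S$. If $b\notin S$, they define a live turn with a dead foot, so $u\in X_t$ by (b), which is impossible. If $b\in S$, both rungs belong to one ladder. Vertex $u$ lies between the two vertices selected in (c) for $S$ and this ladder. As $I$ avoids $X_t$, all of $I$ lies strictly between them. Then (M) gives $b\in D_S$, a contradiction.

Consider a component of $H-X_t$ containing a dead vertex. By the assertion, each of its live pieces is adjacent only to dead pieces. So any connected set of live vertices in this component lies within a single piece.

Now suppose $H$ has a bramble of order greater than $2w+2$. The members avoiding $X_t$ lie in a single component $B_t$ of $H-X_t$. Initially $B_t$ contains no dead vertex, and at the end it does. Take the first $t$ at which it does.

The members avoiding $X_{t-1}\cup X_t$ have a connected union, contained in $B_{t-1}\cap B_t$. This union is live at time $t-1$. It is still live at time $t$, because the newly killed vertex belongs to $X_t$ by (a). So these members are subpaths of one piece. They pairwise intersect or are adjacent, hence two vertices meet them all. The bramble thus has order at most $2w+2$, a contradiction. The result follows from (R1). ■

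Theorem 1 follows from Lemma 4 and inequality (1). We fix an integer-valued polynomial $f=f(k)=O(k^4)$ such that every vital instance with at most $k$ terminals has treewidth less than $f$.

## 4 Reduction Algorithms

We give two ways of finding an irrelevant vertex, one for highly nonplanar parts of $G$ and one for planar parts. We then show that large treewidth makes one of them applicable.

### 4.1 Switchboards

Let $p=2k+1$ and $q=2k(k+1)$.

**Definition 6** *A* switchboard *consists of a set $A_0$ with at most one vertex and disjoint* blocks *$W_1,\ldots,W_q\subseteq V\setminus A_0$, such that:*

*(i) Each block is partitioned into $p$* pads *and $2-|A_0|$* buses*, all nonempty and connected. If $A_0$ is nonempty, it serves as the second bus of every block. Each pad is adjacent to both buses of its block.*

*(ii) For all $i\ne j$, there are $p$ disjoint connected sets in $G-A_0$, called* connectors*. Each connector meets $W_j$, and its intersection with $W_i$ is exactly one pad.*

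Note that blocks are connected. We need two examples.

- A model of the complete graph on $q(p+2)$ vertices gives a switchboard with $A_0=\emptyset$. Each connector is the union of two pads.
- Suppose $G-a$ has a model of the grid with $p+2$ rows and $pq$ columns, and $a$ is adjacent to every set in row $p+1$. Take $A_0=\{a\}$ and cut the last two rows into blocks of $p$ consecutive columns. In each block, the sets of row $p+1$ are the pads, and those of row $p+2$ together form a bus. The connectors are nested arches through the first $p$ rows.

For the first example, the next theorem is due to Robertson and Seymour [20]. The second example shows that, with two nets, a single vertex attached widely to a grid is as useful as a clique.

**Theorem 2** *Given a switchboard, an irrelevant vertex can be found in polynomial time.*

*Proof:* Let $G_0=G-A_0$. If $|X|\le k$, then by (ii) all blocks avoiding $X$ lie in one component $\beta(X)$ of $G_0-X$. Choose a smallest $Z$ such that $\beta(Z)$ has no terminal. Since $N\setminus A_0$ qualifies, $s=|Z|\le k$. One minimum cut computation per block finds $Z$.

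Let $D=\beta(Z)$ and $J=G_0[D\cup Z]$. Call a block *clean* if it avoids $Z$. Clean blocks lie in $D$, and they have the following property.

$(*)$ If $|X|<s$ and a clean block avoids $X$, then $J-X$ has a path from that block to $Z$.

Indeed, $\beta(X)$ contains a terminal, and a path from the block to that terminal must leave $D$ through $Z$.

For a clean block $W_i$, obtain $J_i$ from $J$ by deleting the buses contained in $W_i$ and contracting each pad of $W_i$. We assert that *some $J_i$ has $s$ disjoint paths from $Z$ to its contracted pads.*

Suppose not. By Menger's theorem, each $J_i$ has a separator of size less than $s$ between these sets. Let $X_i$ be that separator without its contracted pads. If another clean block $W_j$ avoids $X_i$, then
$$\text{every path of }J\text{ from }Z\text{ to }W_j\text{ meets }X_i\cup W_i.\tag{2}$$
To see this, note that one of the $p$ connectors from $W_i$ to $W_j$ avoids both $Z$ and the separator, and hence lies in $D$. A path violating (2), followed by $W_j$ and this connector, would bypass the separator.

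Join two clean blocks $W_i,W_j$ if $X_i$ meets $W_j$ or $X_j$ meets $W_i$. Each $X_i$ meets at most $k-1$ blocks, so this auxiliary graph is $(2k-2)$-degenerate. It has at least $q-k\ge(2k-1)(k+1)$ vertices, and therefore an independent set of $k+1$ blocks.

By $(*)$ and Menger's theorem, $J$ has $s$ disjoint paths from $Z$ to the union of these blocks, each meeting the union only at its last vertex. One of the blocks, say $W_i$, is met by no path, and one of the paths avoids $X_i$. This contradicts (2) and proves the assertion.

Find the asserted paths by maximum flow, stop each at its first pad, and undo the contractions. We obtain disjoint connected sets $L_z$, for $z\in Z$, with $z\in L_z\subseteq D\cup\{z\}$. Each avoids both buses of the block and is adjacent to both. Let $v$ be a vertex in an unused pad of this block. It lies in $D$, so it is not a terminal.

Let $T_1,T_2$ be the vertex-sets of a solution for any pattern. Name the buses $M_1,M_2$ so that $A_0\cap T_e\subseteq M_e$ for $e=1,2$. If $T_e$ avoids $Z\cup A_0$, it also avoids $D$, and we keep it. Otherwise, replace it by
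$$(T_e\setminus D)\ \cup\ M_e\ \cup\bigcup_{z\in Z\cap T_e}L_z.$$
Every component of $T_e\setminus D$ meets $Z\cup A_0$, so this set is connected. The two resulting sets are disjoint, keep their terminals and avoid $v$. ■

### 4.2 Nested Cycles

The following lemma is a standard fact about routing in a disc (compare [19]). It is proved in the appendix. Loops and parallel edges are allowed in this subsection. A partition of a vertex-set is *realized* in a graph if its classes are contained in disjoint connected sets, one per class.

**Lemma 5** *Let $J$ be drawn on the sphere, with vertices $o$ and $v$ strictly on opposite sides of each of $r$ disjoint cycles. Let $Y$ be a set of at most $r$ neighbors of $o$. Every partition of $Y$ realized in $J-o$ is realized in $J-o-v$.*

The choice of solution in the next proof follows [2, 22].

**Theorem 3** *Let $h=2f+1$. Suppose a subgraph $G_0$ of $G$ has no terminal and is drawn in a closed disc bounded by a cycle $C_1$. Suppose every edge of $G$ at a vertex of the open disc belongs to $G_0$. If $C_1,\ldots,C_h$ are disjoint nested cycles of $G_0$, every vertex $v$ strictly inside $C_h$ is irrelevant.*

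*Proof:* For a feasible pattern, choose a solution with the fewest edges not on the cycles. Suppose it contains $v$. Then it meets every cycle. Extend the two trees along cycle edges until they contain all vertices of the cycles.

Take the union of the trees and the cycles, and contract every cycle edge that belongs to a tree. Call the result $G^*$. The cycles remain disjoint and nested, though some may have length one or two. The contracted trees span $G^*$, and their edges are exactly the edges not on the cycles.

Any solution in $G^*$ expands to a solution in $G$ with the same non-cycle edges. By minimality, it must contain all non-cycle edges of $G^*$, so it equals the contracted solution. Therefore the simple graph underlying $G^*$ is vital, and $\mathrm{tw}(G^*)<f$.

Let $J$ be the plane part of $G^*$ that comes from $G_0$. Suppose $J$ has $f+1$ disjoint paths from $C_2$ to $C_{f+2}$. Each meets all of $C_2,\ldots,C_{f+2}$. The unions of one such path and one such cycle form a bramble of order at least $f+1$, contradicting (R1). So a minimal separator $X$ between $C_2$ and $C_{f+2}$ in $J$ has at most $f$ vertices. By minimality, it lies in the closed annulus between these cycles.

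Let $O$ be the component of $J-X$ containing $C_1$, and let $Y\subseteq X$ be its set of neighbors in $J$. No vertex of $O$ is on or inside $C_{f+2}$. The solution meets $J-O$ in a forest without terminals, attached to the rest of the solution only at $Y$. The components of this forest realize a partition of $Y$.

Contract $O$ to a vertex $o$ and apply Lemma 5 with the $f$ cycles $C_{f+2},\ldots,C_{2f+1}$. The same partition is realized in $J-O-v$. Replacing the forest gives a solution in $G^*$ that avoids $v$, contradicting uniqueness. ■

### 4.3 Flat Grids

For $U\subseteq Y\subseteq V$, the *torso* of $G[Y]$ on $U$ is obtained from $G[U]$ by joining any two vertices adjacent to a common component of $G[Y\setminus U]$. If $S\subseteq Y$ is connected in $G$, then $S\cap U$ is empty or connected in the torso.

**Definition 7** *A* flat grid of order $r$ *with* apex set $A$ *consists of sets $\Omega\subseteq U\subseteq Y\subseteq V\setminus A$ and a partition of $Y$ into a model of the $r\times r$ grid, such that:*

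*(i) every neighbor of a vertex of $Y\setminus\Omega$ lies in $Y\cup A$;*

*(ii) $\Omega$ meets every row and is contained in the sets on the border of the grid;*

*(iii) each component of $G[Y\setminus U]$ has at most three neighbors in $U$, and the torso of $G[Y]$ on $U$ is drawn in a disc with $\Omega$ on its boundary.*

The next statement combines the polynomial grid theorem of Chekuri and Chuzhoy [10] with the flat wall theorem of Kawarabayashi et al. [16]. The translation into this form is given in the appendix.

**Theorem 4** *Given $G$ and integers $t,r\ge2$, one of the following can be found in deterministic time $2^{(t+r)^{O(1)}}n^{O(1)}$: a tree decomposition of width $(t+r)^{O(1)}$, a model of the complete graph on $t$ vertices, or a flat grid of order $r$ with $|A|\le 12288\,t^{24}$.*

We use the following values, all polynomial in $k$:
$$t=q(p+2),\quad \alpha=12288\,t^{24},\quad \ell=3h+4,\quad g=\alpha pq+k+2,\quad r=g\ell.$$
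Group the sets of a flat grid into $\ell\times\ell$ squares, whose unions are called *cells*. The cells form a model of the $g\times g$ grid. A cell is *free* if it is not on the border, contains no terminal and has no neighbor in $A$.

**Lemma 6** *Given a flat grid and a free cell $C$, an irrelevant vertex can be found in polynomial time.*

*Proof:* Let $\Gamma$ be the torso and $\Gamma_C=\Gamma[C\cap U]$. Each of the $\ell$ columns of $C$ meets $U$. Otherwise it would lie in one component of $G[Y\setminus U]$. At least four rows of the whole grid would meet both that component and $\Omega$, giving the component four neighbors in $U$.

For each row and each column of $C$, intersect their union with $U$. These sets form a bramble of order at least $\ell$ in $\Gamma_C$. So $\mathrm{tw}(\Gamma_C)\ge3h+3$. By (R3), $\Gamma_C$ has a vertex $v$ in layer $h+2$. It is surrounded by disjoint nested cycles $C_0,C_1,\ldots,C_h$, one from each earlier layer. Let $\Delta$ be the closed disc bounded by $C_1$.

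The set $Y\setminus C$ is connected and contains $\Omega$. So $\Gamma-C$ lies in the outer face of $\Gamma_C$, and all vertices of $\Gamma$ on or inside $C_0$ belong to $C$. In particular, this holds for the vertices in $\Delta$ and all their neighbors in $\Gamma$.

Let $Q$ be a component of $G[Y\setminus U]$ with a neighbor in $\Delta$. Its neighbors in $U$ form a clique of $\Gamma$, so they all belong to $C$. Then $Q\subseteq C$, since otherwise the connected set $Y\setminus C$ would contain one of those neighbors. Therefore $Q$ has no terminal and has at most three neighbors in the whole graph $G$.

Obtain $\widetilde G$ from $G$ by deleting every such $Q$ and making its neighborhood a clique. Every pattern feasible in $G$ is feasible in $\widetilde G$. The part of $\Gamma$ drawn in $\Delta$ satisfies the hypotheses of Theorem 3 in $\widetilde G$. So the pattern has a solution in $\widetilde G-v$.

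For each deleted $Q$, at most one of the two trees contains two neighbors of $Q$. Add $Q$ to the vertex-set of that tree, if it exists. This gives two disjoint connected sets in $G-v$. ■

## 5 Complexity Results

**Theorem 5** *There are a polynomial $\pi$ and a deterministic algorithm with the following property. Given a graph $G$ and $k\ge2$ terminals, it finds in time $2^{k^{O(1)}}n^{O(1)}$ either a tree decomposition of width at most $\pi(k)$ or an irrelevant vertex.*

*Proof:* Apply Theorem 4 with the values above. A tree decomposition is returned as it is. A model of the complete graph gives a switchboard, and Theorem 2 applies. A flat grid with a free cell is handled by Lemma 6.

Suppose we obtain a flat grid with no free cell. Row $p+1$ of the cells has $\alpha pq+k$ cells not on the border. At most $k$ of them contain terminals, and each of the others has a neighbor in $A$. So some $a\in A$ is adjacent to at least $pq$ of them.

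Keep the first $p+2$ rows of cells, and merge consecutive columns into $pq$ columns, each containing one of these cells. This is the second example of a switchboard, and Theorem 2 applies again. ■

**Theorem 6** *Given any graph with $n$ vertices and $k\ge2$ terminals, all feasible patterns, and a solution for each, can be computed in deterministic time $2^{k^{O(1)}}n^{O(1)}$.*

*Proof:* We use the following procedure.

```
Procedure Pack Two Trees
  While (Theorem 5 returns an irrelevant vertex v) { G ← G − v; }
  For each pattern { Solve it over the returned tree decomposition; }
```

There are at most $n$ deletions, and none changes the feasible patterns. There are at most $3^k$ patterns. Each is solved by the usual dynamic program for connectivity problems. A state records which vertices of a bag belong to each tree and how they are connected so far. There are $2^{O(\pi(k)\log\pi(k))}$ states per bag. ■

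For a connected graph, let $P(G)$ be the polyhedron of [24]. It is the convex hull of the incidence vectors of the sets $T$ such that $T$ and $V\setminus T$ are both connected, the empty set being allowed.

**Corollary 1** *If $G$ is connected, the vertices of the projection of $P(G)$ onto any $k$ coordinates can be listed in time $2^{k^{O(1)}}n^{O(1)}$. The minimum weight of unconnected terminals in a 2VPST instance with $k$ terminals can be found within the same bound, up to a factor polynomial in the encoding length of the weights.*

*Proof:* In a connected graph, two disjoint nonempty connected sets can be extended to a partition of $V$ into two connected sets. So the vertices of the projection onto $N$ are the incidence vectors of $\emptyset$, of $N$, and of the sets $S$ for which $(S,N\setminus S)$ is feasible. The objective depends only on these coordinates. ■

The result also carries over to the edge-disjoint model of Grötschel et al. [13].

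**Corollary 2** *Given two possibly overlapping terminal sets of total size $k$, one can decide in time $2^{k^{O(1)}}n^{O(1)}$ whether they can be connected by two edge-disjoint trees.*

*Proof:* For each net, attach a new pendant edge at each of its terminals. Apply Theorem 6 to the line graph, with these $k$ edges as terminals. ■

## 6 Final Remarks

The polynomial $\pi$ inherits a high degree from the grid and flat wall theorems, so the algorithm is not a practical competitor to branch-and-cut. Theorem 1 uses neither theorem. The largest treewidth of a vital instance lies between $k-2$ and $O(k^4)$, and we do not know its exact order. We also do not know whether time $2^{O(k)}n^{O(1)}$ is attainable. The reductions preserve feasibility only, and may increase the length of a shortest solution.

The restriction to two nets is essential to the exchange argument. All rungs leaving one tree end in the same other tree, so any two nearby rungs with distinct ends there offer it a detour. With three nets, this is no longer true. We leave open whether the treewidth threshold is polynomial in $k$ for every fixed number of nets.

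## Appendix

**Proof of Lemma 5:** We use induction on $|Y|$, the empty case being trivial. Keep one edge from $o$ to each vertex of $Y$ and delete the other edges at $o$. Number the cycles $C_1,\ldots,C_r$, starting from the side of $o$. A vertex sharing a face with $o$ is different from $v$ and lies on none of $C_2,\ldots,C_r$.

*Case (a): Some class is a singleton $\{y\}$.* Delete $y$ and apply induction with $C_2,\ldots,C_r$. Then restore $\{y\}$ as its own set.

*Case (b): No class is a singleton.* By planarity, the partition is noncrossing in the cyclic order around $o$. So some class contains two consecutive neighbors $x,y$. A path from $x$ to $y$ in the connected set of this class, together with $ox$ and $oy$, bounds a closed disc containing no other edge at $o$. The sets of the other classes avoid this disc, since they avoid its boundary and are attached to $o$ from outside.

Consider the face inside the disc that is incident with $o$. It lies on only one side of $ox$, so its boundary contains a cycle through $ox$. This cycle must also use $oy$. Removing $o$ leaves a path $R$ from $x$ to $y$ that avoids $v$, the cycles $C_2,\ldots,C_r$ and the sets of the other classes.

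Add $R$ to the set containing $x,y$ and contract it. This decreases $|Y|$. Apply induction with $C_2,\ldots,C_r$ and undo the contraction. ■

**Derivation of Theorem 4:** Let $R=49152\,t^{24}(60t^2+3r)$. By [10], there is $\tau=R^{O(1)}$ such that every graph of treewidth greater than $\tau$ contains an $R$-wall. Bodlaender's algorithm [7] finds a decomposition of width at most $\tau$, if one exists, in time $2^{O(\tau^3)}n$. Otherwise, delete edges until the treewidth is $\tau+1$, and find the wall in this subgraph by the minor containment algorithm of [1]. This takes time $2^{R^{O(1)}}n^{O(1)}$.

Given the wall, the algorithm of [16] (Theorem 1.9 in the arXiv version) runs in polynomial time. It returns either a model of the complete graph on $t$ vertices, or a set $A$ with $|A|\le12288\,t^{24}$, a $3r$-wall $W$ and a separation $(X,Y)$ of $G-A$. In the second case, $V(W)\subseteq Y$, and $\Omega=X\cap Y$ lies on the outer cycle of $W$ and contains its pegs, the degree-two vertices of the unsubdivided wall.

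Moreover, $G[Y]$ can be turned into a graph drawn in a disc, with $\Omega$ on the boundary, by repeating the following step. Take a separation $(B,B')$ of order at most three with $\Omega\subseteq B$, such that some vertex of $B'\setminus B$ has $|B\cap B'|$ paths to $\Omega$, disjoint except at that vertex. Delete $B'\setminus B$ and make $B\cap B'$ a clique. By the two paths theorem [16, Theorem 1.3], these steps can be chosen greedily.

Discard the components of $G[Y]$ not containing $W$, and let $U$ be the set of vertices that survive the steps. By induction on the steps, the current graph is always the torso on its vertex-set, and each removed component has at most three neighbors in it. Indeed, the neighborhood of an earlier component is a clique, so it lies within $B$ or within $B'$. The required paths ensure that one new component is adjacent to all of $B\cap B'$. This gives conditions (i) and (iii) of Definition 7.

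Finally, divide $W$ into an $r\times r$ grid model by grouping three consecutive horizontal paths and three consecutive vertical paths at a time. Extend its sets to a partition of $Y$ into connected sets. The outer cycle lies in the border sets, and every row contains a peg, which gives condition (ii). Pegs are used only for this last fact, so the amended definition of flatness proposed by Arnon [4] serves equally well. ■
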